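# Sparse Vector Autoregressions with More Hidden than Observed Series: The Exact Threshold for Generic Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden time series create spurious links in estimated Granger causal networks. The usual remedy splits the lag-one regression matrix into a sparse and a low-rank part, which requires fewer hidden than observed series. We show that the true limit is about twice as large. Consider a Gaussian VAR(1) with $p$ observed and $r$ hidden series. Feedback and the innovation covariance within each group are unrestricted, and the innovations of the two groups are independent. Let the unknown network among the observed series have $s$ links and maximal degree $k$, with $s\ge 8(k+1)^2$. We prove that it is generically identifiable, among models with at most $r$ hidden series and $s$ links, if and only if $r<2p$ and $\binom{2p-r}{2}>s$. We also give a polynomial-time estimator. Under stability, signal strength and restricted convexity conditions with fixed constants, its squared Frobenius error from $N\gtrsim kp\log p$ observations is $O(kp\log p/N)$, with no term for nonidentifiability. For $(1+\delta)p\le r\le(2-\delta)p$ and $k\lesssim\sqrt p/\log^{3/2}p$, these conditions can be met and the rate is minimax optimal, even among estimators that see the hidden series.

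## 1 Introduction

Networks of lead-lag relationships among many time series are used to study systemic risk, gene regulation and brain connectivity. They are commonly estimated by fitting a vector autoregressive (VAR) model with a sparse transition matrix [3]. In these applications much of the system is not recorded, and its influence appears as links that do not exist.

Formally, let $S$ be the sparse matrix of direct effects among $p$ observed series that interact with $r$ hidden ones. The population regression of $X^t$ on $X^{t-1}$ then has coefficient matrix
$$B=S+L,\qquad \operatorname{rank}(L)\le r, \tag{1}$$
as observed by Jalali and Sanghavi [15], who recover $S$ under incoherence conditions. Basu, Li and Michailidis [4] take (1) as their model for latent effects. Building on [1, 7], they obtain a squared error of order $(rp+s\log p)/N+s\alpha^2/p^2$, where $s$ is the number of links and $\alpha/p$ bounds the entries of $L$. The last term reflects nonidentifiability and remains as $N\to\infty$. Under incoherence such terms can be removed for small $r$ and $s$ [8]. Related methods work in the frequency domain [22, 23] or first extract a few strong factors [2].

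All these methods need the hidden part to be small. Matrices of rank $r$ form a set of dimension $p^2-(p-r)^2$, so a generic decomposition (1) is not unique once $s>(p-r)^2$. For $r\ge p$ the rank constraint is void.

Other work uses the dynamics of the hidden series. Geiger et al. [12] assume $r\le p$. They identify $S$ when the innovations are independent and non-Gaussian, and up to finitely many candidates when the observed series do not affect the hidden ones. Further results assume an acyclic hidden network [20], a known graph without feedback [13], or symmetric diffusion on a random graph [18]. This leaves open the question behind (1): how many hidden series can a sparse network tolerate?

We answer it for generic Gaussian VAR(1) systems whose observed and hidden innovations are independent of each other. If the network has degree $k$ and $s\ge8(k+1)^2$ links, the exact condition is $r<2p$ and $\binom{2p-r}{2}>s$ (Theorem 1). Thus
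$$\text{the limit } r\approx p-\sqrt{s}\ \text{ of (1) is replaced by }\ r\approx 2p-\sqrt{2s}.$$
In particular, $S$ can be identified when the "low-rank" term in (1) has full rank. The reason is that the autocovariances up to lag four yield $\binom{2p-r}{2}$ linear equations for $S$ in which no other unknown appears. Locally, the law of the observed process imposes no further restriction on $S$.

Further, we solve these equations from data in polynomial time, under stability, signal strength and restricted convexity conditions (Theorem 4). Given the first two, the third holds for most hidden couplings when $p\le r\le 2p-Ck\sqrt p\log^{3/2}p$ (Proposition 2). For bounded degree and $s\asymp p$, this distance from $2p$ is optimal up to the logarithm. When $r/p$ stays inside $(1,2)$ and $k\lesssim\sqrt p/\log^{3/2}p$, the estimator attains the rate that would be optimal if nothing were hidden (Theorem 5).

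**Notation.** We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_{\max}$ and $\|\cdot\|_0$ for the spectral norm, the Frobenius norm, the largest absolute entry and the number of nonzero entries. $Z'$ is the transpose, $Z^+$ the pseudo-inverse and $\sigma_j(Z)$ the $j$-th largest singular value. Semicolons stack blocks vertically. For $T\subset\{1,\dots,p\}^2$, $\mathbb R^T$ is the space of matrices supported in $T$, and $Z_T$ is the projection of $Z$ onto it. The *degree* of a matrix or a support is its largest number of nonzero positions in a row or column. *Generic* means outside a Lebesgue null set.

## 2 Model Formulation and Estimation Procedure

Consider the stationary solution of
$$\begin{pmatrix}X^t\\H^t\end{pmatrix}=\Phi\begin{pmatrix}X^{t-1}\\H^{t-1}\end{pmatrix}+\begin{pmatrix}\epsilon^t\\\eta^t\end{pmatrix},\qquad \Phi=\begin{pmatrix}S&U\\F&D\end{pmatrix}, \tag{2}$$
where $X^t\in\mathbb R^p$ is observed, $H^t\in\mathbb R^r$ is hidden, and $\Phi$ has spectral radius below one. The innovations $\epsilon^t\sim N(0,\Sigma)$ and $\eta^t\sim N(0,Q)$ are all independent, and $\Sigma,Q$ are arbitrary positive definite matrices. Let $\Theta(T,r)$ be the set of such parameters $\theta=(S,U,F,D,\Sigma,Q)$ with $S\in\mathbb R^T$. It is an open subset of a Euclidean space.

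Two parameters are *equivalent* if they give the same law of $\{X^t\}$. We call $\theta$ *identifiable* if every equivalent $\tilde\theta$ with at most $r$ hidden series and $\|\tilde S\|_0\le\|S\|_0$ has $\tilde S=S$. The support of $\tilde S$ is unrestricted.

*Estimating equations.* Put $X_+=(X^t;X^{t+1};X^{t+2})$ and $X_-=(X^t;X^{t-1};X^{t-2})$, and define
$$M=\operatorname{Cov}(X_+,X_-),\qquad V=\operatorname{Cov}(X_+,X^{t+1}).$$
Let $P$ be the orthogonal projector onto $\operatorname{col}(M)^\perp$. For $Z\in\mathbb R^{p\times p}$, write $\bar Z=(0;I;Z)\in\mathbb R^{3p\times p}$ and
$$\mathcal R(Z)=P(\bar ZV'-V\bar Z')P. \tag{3}$$
This affine map depends only on the law of $\{X^t\}$. Denote its linear part by $\mathcal A$. We also use
$$O=\begin{pmatrix}U\\UD\end{pmatrix},\qquad J=\begin{pmatrix}I&0&0\\S&I&0\\S^2+UF&S&I\end{pmatrix},\qquad \Omega(Z)=\begin{pmatrix}0&-Z'\\Z&0\end{pmatrix}.$$

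**Lemma 2.1.** *We have $M=J\operatorname{diag}(I,O)\,\Xi$, where $\Xi=\operatorname{Cov}((X^t;H^t),X_-)$. If $\operatorname{rank}M=p+r$, then*
$$PV=P\bar S\Sigma,\qquad \mathcal R(S)=0,\qquad \mathcal A(\Delta)=W_*\,\Omega(\Delta\Sigma)\,W_*',$$
*where $PJ=(0,W_*)$ and $\ker W_*=\operatorname{col}(O)$.*

*Proof.* By (2),
$$J^{-1}X_+=\operatorname{diag}(I,O)(X^t;H^t)+(0;\ \epsilon^{t+1};\ U\eta^{t+1}+\epsilon^{t+2}).$$
The last vector is independent of $X_-$, and its covariance with $X^{t+1}$ is $(0;\Sigma;0)$. This gives the formula for $M$. If $\operatorname{rank}M=p+r$, then $M$ and $J\operatorname{diag}(I,O)$ have the same column space. Hence $PJ$ has the stated form, and $PV=PJ(0;\Sigma;0)=P\bar S\Sigma$. It follows that $P\bar SV'P=P\bar S\Sigma\bar S'P$ is symmetric, so $\mathcal R(S)=0$. The formula for $\mathcal A$ follows from $\bar S=J(0;I;0)$ and $(0;0;\Delta)=J(0;0;\Delta)$. ∎

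*Remark.* Eliminating the state through the null space of a Hankel matrix is classical in realization theory, and it underlies the generalized residual of [12]. The additional step in (3) is to eliminate the unknown $\Sigma$ through its symmetry.

### 2.1 Estimation Procedure

Suppose $X^1,\dots,X^N$ are observed. Substituting sample covariances in (3) leaves a second-order error of size $p/N$ in spectral norm, which is too large for our purposes when $N\ll p^2$. We remove it by multiplying estimates from nearly independent parts of the sample, in the spirit of [16].

Let $q=\lceil\log_2p\rceil$. From a stretch of $n+4$ consecutive observations, estimate $M$ and $V$ by averaging over its $n$ windows of length five. Take $2q+2$ stretches, separated by gaps of length $\lfloor N/(8q+8)\rfloor$:

- two with $n_0=\lfloor N/16\rfloor$ windows, giving a pilot pair $(M_0,V_0)$ and an estimate $V_1$;
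- for each $1\le i\le q$, two with $n_i=\big\lfloor\frac N{16}\big(q^{-1}+(q+1-i)^{-2}\big)\big\rfloor$ windows, giving $M_i$ and $\tilde M_i$.

These fit in the sample when $N\ge 30(q+1)$. Let $M_0^\dagger$ be the pseudo-inverse of $M_0$ after its singular values below $1/(2\Lambda)$ are set to zero, where $\Lambda$ is the constant in (A2) below. Define $P_0=I-M_0M_0^\dagger$ and
$$W_0=\tilde W_0=P_0,\qquad W_i=W_{i-1}(I-M_iM_0^\dagger),\qquad \tilde W_i=\tilde W_{i-1}(I-\tilde M_iM_0^\dagger).$$
Our estimate of (3) is
$$\hat{\mathcal R}(Z)=W_q(\bar ZV_1'-V_1\bar Z')\tilde W_q'. \tag{4}$$
Let $\hat{\mathcal A}$ be its linear part, and let $\mathcal A_0$ be the linear part of (3) with $(P_0,V_0)$ in place of $(P,V)$. Section 4 computes a sparse approximate zero of (4). The number $r$ need not be known.

## 3 Theoretical Properties

We begin with the main result. Throughout, $m=\max(2p-r,0)$.

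**Theorem 1.** *Let $T$ have $s$ elements and degree $k$, where $s\ge8(k+1)^2$.*

*(a) If $\binom m2>s$, then a generic $\theta\in\Theta(T,r)$ is identifiable. Moreover $r=\operatorname{rank}M-p$, and $S$ is the unique sparsest solution of $\mathcal R(Z)=0$.*

*(b) If $\binom m2\le s$, there is a nonempty open set of $\theta\in\Theta(T,r)$, each equivalent to a parameter with $r$ hidden series, at most $s$ links and a different support.*

*(c) If $\binom m2<s$, then a generic $\theta\in\Theta(T,r)$ is not identifiable, even if $T$ is known.*

See Appendix A for the proof.

*Remark.* The degree condition holds for every $k$-regular network with $1\le k\le p/32$. For example, take $p=100$, $k=3$ and $s=300$. Uniqueness of a generic decomposition (1) requires $r\le82$, whereas the network is generically identifiable exactly when $r\le174$.

*Remark.* Both structural assumptions are needed. Without sparsity, Lemma A.1 shows that one hidden series already destroys identifiability. If $\epsilon^t$ and $\eta^t$ may be correlated, replacing $H^t$ by $H^t+RX^t$ turns $S$ into $S-UR$, which is arbitrary when $U$ has rank $p$.

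For finite samples we impose the following conditions, with $\Lambda\ge2$, $\kappa\ge1$ and $0<a\le1$. The degree of $S$ is at most $k$, and $K=\lceil33\kappa^4k\rceil$.

**(A1)** *Stability.* $\|\Phi^t\|\le\Lambda(1-1/\Lambda)^t$ for all $t\ge0$, and the eigenvalues of $\Sigma$ and $Q$ lie in $[1/\Lambda,\Lambda]$.

**(A2)** *Signal strength.* $\sigma_{p+r}(M)\ge1/\Lambda$.

**(A3)** *Restricted strong convexity and smoothness.* $a\|\Delta\|_F\le\|\mathcal A(\Delta)\|_F\le\kappa a\|\Delta\|_F$ for all $\Delta$ of degree at most $3K$.

Condition (A2) says that every hidden direction leaves a visible trace in the autocovariances. By Lemma 2.1, (A3) mainly concerns the position of $\operatorname{col}(O)$. The next result shows that most positions qualify.

**Proposition 2.** *There are constants $\kappa,c,C$ depending only on $\Lambda$ with the following property. Fix $\Sigma$, and suppose*
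$$p\le r\le 2p-Ck\sqrt p\,\log^{3/2}p.$$
*Let $\mathcal U$ be a uniformly distributed $r$-dimensional subspace of $\mathbb R^{2p}$. With probability at least $1-1/p$, (A3) holds with $a=cm/p$ for every $\theta$ with this $\Sigma$ that satisfies (A1), (A2) and $\operatorname{col}(U;UD/\tau)=\mathcal U$ for some $\tau\in[1/\Lambda,1]$.*

We next control the deviations of the estimated equations.

**Proposition 3.** *Assume (A1)–(A3) and $N\ge C_0(kp\log p+p/a^2)$. With probability at least $1-C/p$,*
$$\|\mathcal A_0(\Delta)-\mathcal A(\Delta)\|_F+\|\hat{\mathcal A}(\Delta)-\mathcal A(\Delta)\|_F\le C\sqrt{p/N}\,\|\Delta\|_F \tag{5}$$
*for all $\Delta$, and*
$$|\langle\mathcal A_0(\Delta),\hat{\mathcal R}(S)\rangle|\le Ca\sqrt{kp\log p/N}\,\|\Delta\|_F \tag{6}$$
*for all $\Delta$ of degree at most $3K$. The constants $C_0,C$ depend only on $\Lambda$ and $\kappa$.*

See Appendix B for the proofs of Propositions 2 and 3.

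## 4 Computational Algorithm and its Convergence Properties

We use iterative hard thresholding [5] with an enlarged sparsity level [14], modified to control degrees. The operator $\mathcal H_K$ scans the entries of a matrix in decreasing order of absolute value. It keeps an entry if fewer than $K$ entries have been kept so far in its row and fewer than $K$ in its column. Otherwise it sets the entry to zero.

**Algorithm 1.** Compute $\mathcal A_0$ and $\hat{\mathcal R}$ as in Section 2.1. Set $S_0=0$ and iterate
$$S_{j+1}=\mathcal H_K\big(S_j-(\kappa a)^{-2}\mathcal A_0^*\hat{\mathcal R}(S_j)\big),$$
where $\mathcal A_0^*$ is the adjoint. Each iteration takes $O(p^3)$ operations.

**Theorem 4.** *Assume (A1)–(A3) and $N\ge C_0(kp\log p+p/a^2)$. With probability at least $1-C/p$, for all $j$,*
$$\|S_j-S\|_F\le\Big(1-\frac1{2\kappa^2}\Big)^j\|S\|_F+\frac Ca\sqrt{\frac{kp\log p}{N}}.$$
*The constants $C_0,C$ depend only on $\Lambda$ and $\kappa$.*

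*Remark.* After $O(\kappa^2\log N)$ iterations the second term dominates. Unlike the bound of [4] for model (1), the squared error contains neither $rp/N$ nor a term that persists as $N\to\infty$. The hidden series enter only through $\Lambda$, $\kappa$ and $a$. If all links have size at least $\beta$ and the bound is below $\beta/2$, thresholding at $\beta/2$ recovers the network exactly.

The last result shows that the assumptions are compatible and that the rate cannot be improved.

**Theorem 5.** *For each $\delta\in(0,1/2)$ there are constants $\Lambda,\kappa,a,c,C$ such that the following holds. Suppose*
$$(1+\delta)p\le r\le(2-\delta)p,\qquad 1\le k\le c\sqrt p/\log^{3/2}p,\qquad N\ge Ckp\log p.$$
*Let $\mathcal M$ be the class of parameters with $r$ hidden series and degree at most $k$ that satisfy (A1)–(A3). Then $\mathcal M$ is nonempty. For every $\theta\in\mathcal M$, Algorithm 1 with $j\ge C\log N$ has $\|S_j-S\|_F^2\le Ckp\log p/N$ with probability at least $1-C/p$. Every estimator $\hat S$, even one that also observes $H^1,\dots,H^N$, satisfies*
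$$\sup_{\theta\in\mathcal M}\mathbb P_\theta\big(\|\hat S-S\|_F^2\ge ckp\log p/N\big)\ge\tfrac12.$$

See Appendix C for the proofs of Theorems 4 and 5.

## 5 Discussion

When the low-rank term in (1) comes from generic hidden dynamics, the restriction $r<p$ is a consequence of using only one lag. Four lags move the limit to about $2p-\sqrt{2s}$, and further lags do not move it again.

The results concern model (2). They do not separate an arbitrary sum $L+S$ when the observed process is itself exactly of first order, as in [4]. Theorem 1 treats generic hidden couplings, and prior restrictions such as $F=0$ may change the threshold. Theorem 4 does not cover very weak hidden series, for which (A2) fails. Finally, for growing $k$ and $s\asymp kp$, Proposition 2 needs $2p-r$ of order $k\sqrt p$ up to logarithms, while identifiability needs only $\sqrt{kp}$. We do not know whether a polynomial-time method closes this gap.

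## Appendix A: Identifiability

Define the linear space
$$\mathcal L=\{UDEU'\Sigma^{-1}:\ E\in\mathbb R^{r\times r},\ E=E'\}.$$
It does not depend on $S$, $F$ or $Q$. Part (i) below uses the classical freedom in the state covariance of a stochastic realization [11].

**Lemma A.1.** *(i) For all symmetric $E$ near $0$, there is a parameter equivalent to $\theta$, with $r$ hidden series, whose network is $S-UDEU'\Sigma^{-1}$. The neighbourhood of $0$ can be chosen locally uniformly in $\theta$.*

*(ii) Suppose $U$ and $UD$ have full rank and $\ker W=\operatorname{col}(O)$. Then $W\Omega(\Delta\Sigma)W'=0$ if and only if $\Delta\in\mathcal L$.*

*Proof.* (i) Put $E_0=(I+EU'\Sigma^{-1}U)^{-1}E$, which is symmetric, and $\tilde\Sigma=\Sigma-UE_0U'$. Then $EU'\Sigma^{-1}\tilde\Sigma=E_0U'$. Let $\Gamma$ be the covariance of $(X^t;H^t)$ and let $\tilde\Gamma=\Gamma+\operatorname{diag}(0,E_0)$. The matrix
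$$\tilde\Gamma-\Phi\tilde\Gamma\Phi'=\begin{pmatrix}\tilde\Sigma&-UE_0D'\\-DE_0U'&Q+E_0-DE_0D'\end{pmatrix}$$
is positive definite for small $E$, locally uniformly in $\theta$. The VAR with transition matrix $\Phi$ and this innovation covariance has stationary covariance $\tilde\Gamma$. Its observed autocovariances $(I,0)\Phi^h\tilde\Gamma(I,0)'$, $h\ge0$, do not depend on $E_0$.

Now replace $H^t$ by $H^t+RX^t$, where $R=DEU'\Sigma^{-1}$. The cross-covariance of the innovations becomes $-DE_0U'+R\tilde\Sigma=0$. The new system therefore has the form (2), and its network is $S-UR$.

(ii) A skew-symmetric matrix $\Omega$ satisfies $W\Omega W'=0$ exactly when $\Omega=OY'-YO'$ for some $Y=(Y_1;Y_2)$. For $\Omega=\Omega(Z)$, this says that $UY_1'$ and $UDY_2'$ are symmetric and $Z=UDY_1'-Y_2U'$.

If $G$ has full rank and $GY'$ is symmetric, then $Y=GE$ for a symmetric $E$. Indeed, changes of bases reduce this to $G=(I;0)$ or $G=(I,0)$, where it is immediate. Hence $Y_1=UE_1$ and $Y_2=UDE_2$ with $E_1,E_2$ symmetric, and $Z=UD(E_1-E_2)U'$. Conversely, $Y_1=UE$ and $Y_2=0$ give $Z=UDEU'$. ∎

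The next lemma concerns the linear independence of wedge products of generic vectors. See [6] for the associated matroid and its connection with rigidity. The proof counts dimensions on an incidence variety.

**Lemma A.2.** *Let $T'$ have degree at most $d$. If $m\ge4d$ and $|T'|\le\binom m2$, then for generic $G_1,G_2\in\mathbb R^{m\times p}$ there is no nonzero $Z\in\mathbb R^{T'}$ with $G_2ZG_1'$ symmetric.*

*Proof.* Work over $\mathbb C$. For $h\ge1$, let $\mathcal Z_h$ be the set of rank-$h$ matrices supported in $T'$. Such a matrix is determined by the $h$ rows and $h$ columns that meet a nonsingular $h\times h$ submatrix. Therefore
$$\dim\mathcal Z_h\le\min\big\{2hd,\tbinom m2\big\}.$$

Fix $Z=Z_2Z_1'\in\mathcal Z_h$, where $Z_1,Z_2$ have $h$ columns. The linear map $(G_1,G_2)\mapsto(G_1Z_1,G_2Z_2)\in\mathbb C^{m\times2h}$ is onto. The matrix $G_2ZG_1'$ is symmetric exactly when the $m$ rows of the image span an isotropic subspace for the standard symplectic form on $\mathbb C^{2h}$.

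Isotropic subspaces have dimension $j\le h$, and those of dimension $j$ form a variety of dimension $j(2h-j)-\binom j2$. The $m\times 2h$ matrices with such a row space thus form a set of dimension
$$jm+j(2h-j)-\tbinom j2.$$
Its increment from $j-1$ to $j$ is $m+2h-3j+2>0$, so the maximum occurs at $j=\min(h,m)$. The pairs $(G_1,G_2)$ that make $G_2ZG_1'$ symmetric therefore have codimension
$$hm-\tfrac12h(h+1)\ge\tfrac12hm\ge2hd\quad\text{if }h<m,\qquad\text{and}\qquad \tbinom m2\quad\text{if }h\ge m.$$

In both cases the codimension is at least $\dim\mathcal Z_h$. Hence the triples $(Z,G_1,G_2)$ with $Z\in\mathcal Z_h$ and $G_2ZG_1'$ symmetric form a set of dimension at most $2mp$. Every nonempty fibre of its projection to $(G_1,G_2)$ has dimension at least one, because $Z$ can be rescaled. The image therefore lies in a proper algebraic subset of $\mathbb C^{2mp}$, whose real points form a null set. Take the union over $h$. ∎

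**Proof of Theorem 1.** We repeatedly use the fact that a matrix of rational functions has full rank generically if it has full rank at one point.

*Step 1: ranks.* The matrices $U$ and $UD$ have full rank generically. So does $O$: let $U$ select the first $\min(p,r)$ coordinates, and let $D$ shift coordinates by $p$. By Lemma A.1(ii), with $W$ having $m$ rows, generically
$$\operatorname{codim}\mathcal L\le\tbinom m2. \tag{7}$$
The matrix $\Xi$ is rational in $\theta$, by the Lyapunov equation. At $S=0$ and $U=0$ it equals $\operatorname{diag}(\Sigma,(F\Sigma,DF\Sigma))$. For $r\le2p$, this has rank $p+r$ when $F$ and $D$ are the transposes of the two matrices just chosen. So for $r\le2p$, generically $\operatorname{rank}M=p+r$, and the solution set of $\mathcal R(Z)=0$ is $S+\mathcal L$.

Note also that $8(k+1)^2\le s\le kp$ implies $p\ge8(k+1)$ and $\binom p2>s$.

*Step 2: if $\binom m2>s$, then generically*
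$$\mathcal L\cap\mathbb R^{T\cup\{e\}}=\{0\}\quad\text{for every position } e\notin T. \tag{8}$$
Fix $e$, and suppose first that $r\ge p$. By Lemma A.1(ii) with $W=I-O(O'O)^{-1}O'$, (8) is a full-rank condition that is rational in $(U,D,\Sigma)$. One example with $U,UD,O$ of full rank therefore suffices, and it need not be stable.

Since $m^2>2s\ge16(k+1)^2$, Lemma A.2 applies to $T\cup\{e\}$ with $d=k+1$. Take $G=(G_1,G_2)$ from that lemma, with both blocks of rank $m\le p$. Let the $r$ columns of $(O_1;O_2)$ be a basis of $\ker G$. Both $O_1$ and $O_2$ have rank $p$, because $G_2$ and $G_1$ are onto. Set $U=O_1$, $D=O_1^+O_2$ and $\Sigma=I$. Then $\operatorname{col}(O)=\ker G$ and
$$G\Omega(Z)G'=G_2ZG_1'-G_1Z'G_2', \tag{9}$$
so (8) holds.

Now let $r<p$. The case of $p$ hidden series provides an example in which $U$ and $D$ are invertible and $D$ has distinct real eigenvalues, since these conditions define a nonempty open set. A change of basis of the hidden space leaves $\mathcal L$ unchanged and makes $D$ diagonal. Keeping only the first $r$ hidden coordinates shrinks $\mathcal L$. For the resulting triple, the map from symmetric $E$ to the entries of $UDEU'\Sigma^{-1}$ outside $T\cup\{e\}$ is injective. This is again a full-rank condition, and it implies (8).

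*Step 3: part (a).* Fix $(U,D,\Sigma)$ satisfying (8). Let $|T'|\le s$ and $T'\not\subset T$. We claim that $\mathbb R^T\not\subset\mathbb R^{T'}+\mathcal L$. Otherwise, modulo $\mathcal L$, the $s$-dimensional image of $\mathbb R^T$ would lie in the image of $\mathbb R^{T'}$, and hence equal it. Any $e\in T'\setminus T$ would then violate (8).

So, for $S$ outside finitely many proper subspaces of $\mathbb R^T$, every element of $S+\mathcal L$ with at most $s$ nonzero entries lies in $\mathbb R^T$. By (8) it equals $S$. By Step 1 and Fubini's theorem, $S$ is generically the unique sparsest zero of $\mathcal R$.

An equivalent $\tilde\theta$ with $\tilde r\le r$ has the same $M$ and $V$. Then $p+r=\operatorname{rank}M\le p+\tilde r$, so $\tilde r=r$. Lemma 2.1 applied to $\tilde\theta$ gives $\mathcal R(\tilde S)=0$, which proves (a).

*Step 4: part (c).* By (7), $\mathcal L\cap\mathbb R^T$ generically contains a nonzero matrix. Apply Lemma A.1(i) to a small multiple of it.

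*Step 5: part (b).* Fix a generic $(U,D,\Sigma)$ with $D$ stable. We claim that some $T'$ satisfies
$$|T'|\le s,\qquad T\not\subset T',\qquad \mathbb R^{T'}+\mathcal L=\mathbb R^{p\times p}.$$
If $\operatorname{codim}\mathcal L<s$, take any coordinate basis modulo $\mathcal L$. Otherwise (7) gives $\operatorname{codim}\mathcal L=s=\binom m2$, so $2\le m<p$. Formula (9) with generic $G$ shows that, generically, no coordinate matrix lies in $\mathcal L$. A position outside $T$ can then be extended to a coordinate basis $T'$, which proves the claim.

The map $(E,Z)\mapsto UDEU'\Sigma^{-1}+Z$, with $E$ symmetric and $Z\in\mathbb R^{T'}$, is onto. It has a continuous right inverse near the chosen triple. Hence, for all $\theta$ near the stable point $(0,U,0,D,\Sigma,I)$, we can write $S=UDEU'\Sigma^{-1}+Z$ with $E$ small and $Z\in\mathbb R^{T'}$. Lemma A.1(i) gives an equivalent parameter with network $Z$. Those $\theta$ in this neighbourhood whose support is exactly $T$ form the required open set. ∎

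## Appendix B: Restricted Convexity and Deviation Bounds

Bilinear sketches of bounded-degree matrices were studied in [9], for a different random ensemble. We use the following result of Krahmer, Mendelson and Rauhut [17, Theorem 3.1]. Let a set of matrices have radius $d_F$ in Frobenius norm, radius $d$ in spectral norm, and Talagrand functional $\gamma=\gamma_2(\cdot,\|\cdot\|)$. For a standard Gaussian vector $g$ and $t>0$,
$$\mathbb P\Big(\sup_A\big|\|Ag\|^2-\|A\|_F^2\big|\ge c_1\big[\gamma(\gamma+d_F)+d_Fd\big]+t\Big)\le2\exp\Big(-c_2\min\Big\{\frac{t^2}{d^2(\gamma+d_F)^2},\frac t{d^2}\Big\}\Big).$$
Taking $A=n^{-1/2}I_n\otimes Y'$ gives the following consequence.

> (∗) Let $\mathcal Y$ be a set of matrices with $2p$ rows and Frobenius norm at most $2$. Suppose $\gamma_2(\mathcal Y)+\sqrt{\log p}\,\sup_{\mathcal Y}\|Y\|\le c\sqrt n$. Then a standard Gaussian $n\times2p$ matrix $G$ satisfies $\sup_{\mathcal Y}\big|\|GY\|_F^2/n-\|Y\|_F^2\big|\le1/4$ with probability at least $1-2p^{-4}$.

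**Proof of Proposition 2.** Implicit constants depend only on $\Lambda$. The hypothesis forces $p$ to be large.

Write $\mathcal U=\ker G$, where $G$ is a standard Gaussian $m\times2p$ matrix. Since $m\le p$, its singular values are of order $\sqrt p$ with probability at least $1-2e^{-cp}$ [21]. The matrices $G\operatorname{diag}(I,I/\tau)$ and $W_*$ both have kernel $\operatorname{col}(O)$. The nonzero singular values of $W_*$ are of order one, because $\|J\|,\|J^{-1}\|\le C$. Therefore
$$\|\mathcal A(\Delta)\|_F\asymp p^{-1}\|G\,\Omega(\Delta\Sigma)\,G'\|_F.$$
Let $\mathcal T$ consist of the matrices $\Omega(\Delta\Sigma)$ of unit Frobenius norm with $\Delta$ of degree at most $3K$. It suffices to show that $\|G\Omega G'\|_F\asymp m$ on $\mathcal T$ whenever $m\ge CK\sqrt p\log^{3/2}p$. The constants obtained will not depend on $K$, so they determine $\kappa$, which in turn determines $K$.

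*Entropy.* The matrices $\Delta$ in question have $\|\Delta\|_F\le\Lambda$. For $0<x\le1$, round their entries towards zero to multiples of $\Lambda x$. The spectral norm of a matrix is at most its degree times its largest entry, so this moves $\Omega(\Delta\Sigma)$ by at most $3\Lambda^2Kx$. At most $\min(x^{-2},3Kp)$ entries survive. Dudley's entropy bound [21] gives
$$\gamma_2(\mathcal T)\le CK\int_0^1\sqrt{\min(x^{-2},3Kp)\log(3p^2/x)}\,dx\le CK\log^{3/2}p.$$

*One block.* Split the rows of $G$ into a set $\mathcal I$ of size $\lfloor m/2\rfloor$ and its complement $\mathcal J$. Apply (∗) to $G_{\mathcal J}$ and $\mathcal T$. Then, conditionally on $G_{\mathcal J}$, apply it to $G_{\mathcal I}$ and $\{\Omega G_{\mathcal J}'/\sqrt{|\mathcal J|}:\Omega\in\mathcal T\}$. Passing to this set multiplies $\gamma_2$ and the spectral-norm radius by at most $C\sqrt{p/m}$, which the lower bound on $m$ permits. With probability at least $1-5p^{-4}$,
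$$\frac12\le\frac{\|G_{\mathcal I}\Omega G_{\mathcal J}'\|_F^2}{|\mathcal I||\mathcal J|}\le\frac32\qquad\text{for all }\Omega\in\mathcal T. \tag{10}$$
This proves the lower bound.

*Upper bound.* The diagonal of $G\Omega G'$ vanishes, so $\|G\Omega G'\|_F^2/(m(m-1))$ is the average of the ratio in (10) over all splits. By Markov's inequality, with probability at least $1-5p^{-2}$, (10) fails for at most a fraction $p^{-2}$ of the splits. For those splits the ratio is at most $\|G\|^4\le Cp^2$. The average is therefore bounded. ∎

**Proof of Proposition 3.** Put $\varepsilon=\sqrt{p/N}$.

*Step 1: independence and concentration.* By (A1), the spectral density of $\{X^t\}$ lies between $cI$ and $CI$, and its autocovariance at lag $h$ has norm at most $Ce^{-h/\Lambda}$. The gaps have length at least $c\sqrt N$. Hence the covariance of the retained observations differs from its block-diagonal part by at most $CN\sqrt p\,e^{-c\sqrt N}$ in Frobenius norm. Both matrices have eigenvalues in $[c,C]$.

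By the Gaussian Kullback–Leibler formula and Pinsker's inequality, the law of the stretches is within $1/p$ in total variation of the product of their laws. We therefore treat them as independent.

The stacked windows of one stretch form a Gaussian vector with covariance at most $CI$. Let $E$ be the error in $M$ or $V$ from $n$ windows. The Hanson–Wright inequality [19] gives, for fixed $A$ and $u>0$,
$$\mathbb P\big(|\langle A,E\rangle|>C\|A\|_F(\sqrt{u/n}+u/n)\big)\le2e^{-u}. \tag{11}$$
Apply this to rank-one $A$ in a net of size $e^{Cp}$. With probability at least $1-C/p$, every stretch has $\|E\|\le C\sqrt{p/n}$. Call this event $\mathcal E$. Since $n_i\ge N/(32q)$, all these errors are below any prescribed constant when $C_0$ is large.

*Step 2: the recursion.* Work on $\mathcal E$. The truncation of $M_0$ has rank $p+r$ and is within $C\varepsilon$ of $M$. Hence $\|M_0^\dagger\|\le2\Lambda$ and
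$$\|P_0M\|+\|P_0-P\|+\|M-MM_0^\dagger M\|\le C\varepsilon.$$
Set $Y_i=W_iM$, $E_i=M_i-M$ and $\Psi=M^+(M-MM_0^\dagger M)$, so that $\|\Psi\|\le1/2$. Since $Y_{i-1}=Y_{i-1}M^+M$, the definition of $W_i$ gives $Y_i=Y_{i-1}\Psi-W_{i-1}E_iM_0^\dagger M$. Thus
$$Y_i=Y_0\Psi^i-\sum_{l=1}^iW_{l-1}E_lM_0^\dagger M\,\Psi^{i-l}. \tag{12}$$
Also $M_0^\dagger P_0=0$, so $W_iP_0=P_0$. Consequently
$$W_i-P=Y_iM^++(W_i-I)(P-P_0). \tag{13}$$

If $\|W_l\|\le2$ for all $l<i$, then (12) makes $\|Y_i\|$ a small constant, and (13) gives $\|W_i\|\le2$. By induction this holds for all $i$. Since $\|E_l\|\le C\varepsilon(q+1-l)$, (12) gives $\|Y_q\|\le C\varepsilon$, and (13) gives $\|W_q-P\|\le C\varepsilon$. The same holds for $\tilde W_q$ and $\tilde Y_q=\tilde W_qM$. This proves (5).

*Step 3: the residual.* By Lemma 2.1, $V=\bar S\Sigma+MR$, where $R=M^+(V-\bar S\Sigma)$ has bounded norm. Therefore
$$\hat{\mathcal R}(S)=W_q\bar SR'\tilde Y_q'-Y_qR\bar S'\tilde W_q'+W_q\big(\bar S(V_1-V)'-(V_1-V)\bar S'\big)\tilde W_q'.$$
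Fix $\Delta$ of unit Frobenius norm and degree at most $3K$, and let $A=\mathcal A_0(\Delta)$. This matrix depends only on the pilot stretch. On $\mathcal E$ it satisfies $\|A\|_F\le\kappa a+C\varepsilon\le Ca$.

Expand $Y_q$ and $\tilde Y_q$ by (12) in $\langle A,\hat{\mathcal R}(S)\rangle$. On $\mathcal E$, the two terms containing $Y_0\Psi^q$ are at most $Ca\sqrt p\,\varepsilon2^{-q}\le Ca\varepsilon$.

Each of the other $2q+1$ terms is a linear functional of the error from one stretch, and its coefficient matrix depends only on the other stretches. This is why (4) uses two separate products. On $\mathcal E$, the coefficients of $M_l-M$ and $\tilde M_l-M$ have Frobenius norm at most $Ca2^{l-q}$. The coefficient of $V_1-V$ has Frobenius norm at most $Ca$.

Apply (11) conditionally to each term, with $p\le u\le N$. On $\mathcal E$, outside an event of probability $(4q+2)e^{-u}$,
$$|\langle A,\hat{\mathcal R}(S)\rangle|\le Ca\sqrt{\frac uN}\Big(1+\sum_{l=1}^q2^{l-q}(q+1-l)^2\Big)\le Ca\sqrt{\frac uN}.$$
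There are at most $(p+1)^{3Kp}$ supports of degree at most $3K$. The unit sphere on each has a $1/2$-net of size at most $5^{3Kp}$. A union bound with $u=CKp\log p$ proves (6). ∎

## Appendix C: Convergence Analysis and Lower Bound

**Proof of Theorem 4.** Let $T$ be the support of $S$. For any $Z$, let $\mathcal K$ be the set of positions kept by $\mathcal H_K$.

A position in $T\setminus\mathcal K$ was rejected because its row or its column already contained $K$ kept entries, each at least as large. At least $K-k$ of these lie outside $T$. Each kept entry shares a row or a column with at most $2k$ positions of $T$. Hence
$$\|Z_{T\setminus\mathcal K}\|_F^2\le\frac{2k}{K-k}\|Z_{\mathcal K\setminus T}\|_F^2\le\frac1{16\kappa^4}\|(Z-S)_{\mathcal K\setminus T}\|_F^2.$$
Since $\mathcal H_K(Z)-S=(Z-S)_{\mathcal K\cup T}-Z_{T\setminus\mathcal K}$, it follows that
$$\|\mathcal H_K(Z)-S\|_F\le\Big(1+\frac1{4\kappa^2}\Big)\|(Z-S)_{\mathcal K\cup T}\|_F. \tag{14}$$

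Work on the event of Proposition 3. Put $\lambda=(\kappa a)^{-2}$ and $\Delta_j=S_j-S$. The matrix $Z$ that is thresholded to give $S_{j+1}$ satisfies
$$Z-S=(I-\lambda\mathcal A^*\mathcal A)\Delta_j-\lambda(\mathcal A_0^*\hat{\mathcal A}-\mathcal A^*\mathcal A)\Delta_j-\lambda\mathcal A_0^*\hat{\mathcal R}(S).$$
Restrict this identity to the union of $\mathcal K$, $T$ and the support of $S_j$, which has degree at most $3K$. The three terms are bounded in Frobenius norm as follows.

- By (A3), the first is at most $(1-\kappa^{-2})\|\Delta_j\|_F$.
- By (A3) and (5), the second is at most $Ca^{-1}\sqrt{p/N}\,\|\Delta_j\|_F\le\|\Delta_j\|_F/(4\kappa^2)$ for large $C_0$.
- By (6), the third is at most $\nu=Ca^{-1}\sqrt{kp\log p/N}$.

Together with (14), this gives $\|\Delta_{j+1}\|_F\le(1-\frac1{2\kappa^2})\|\Delta_j\|_F+2\nu$. Iterating proves the theorem. ∎

**Proof of Theorem 5.** Constants now depend only on $\delta$. The upper bound follows from Theorem 4 and $\|S\|_F\le\Lambda\sqrt p$.

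*A subfamily of $\mathcal M$.* Let $G=(G_1,G_2)$ be a standard Gaussian $m\times2p$ matrix. Since $m\le(1-\delta)p$, the matrix $R_1=-G_2^+G_1$ has norm at most $C$ with probability at least $1/2$. Let the $r-p$ columns of $R_2$ be an orthonormal basis of $\ker G_2$. Take $\Sigma=I$, $Q=I$ and
$$U=b\,(I_p,0),\qquad F=\tau\begin{pmatrix}I_p\\0\end{pmatrix},\qquad D=\tau\begin{pmatrix}R_1&R_2\\R_2'&0\end{pmatrix}.$$
Then $\operatorname{col}(U;UD/\tau)=\{(x;R_1x+R_2y)\}=\ker G$ for $b>0$.

Fix a small constant $\tau$ such that $\|\Phi\|\le1/4$ when $b=0$ and $S=0$. At that point,
$$\Xi=\operatorname{diag}\big(I,(F,DF)\big),\qquad (F,DF)=\begin{pmatrix}\tau I&\tau^2R_1\\0&\tau^2R_2'\end{pmatrix},$$
so $\sigma_{p+r}(\Xi)\ge c$. The stationary covariance is $\sum_{t\ge0}\Phi^t(\Phi')^t$, so $\Xi$ is Lipschitz in $\Phi$ on $\{\|\Phi\|\le1/2\}$, with an absolute constant.

For a small constant $b>0$ and all $\|S\|\le b$, we thus have $\|\Phi\|\le1/2$ and $\sigma_{p+r}(\Xi)\ge c/2$. Also $\sigma_r(O)\ge cb\tau$ and $\|J^{-1}\|\le C$. By Lemma 2.1, (A1) and (A2) hold with a constant $\Lambda\ge1/\tau$.

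Choose $G$ so that the conclusion of Proposition 2 also holds for this $\Lambda$. Because $m\ge\delta p$, (A3) holds with constant $a$ and $\kappa$. So $\mathcal M$ contains this parameter for every $S$ of degree at most $k$ with $\|S\|\le b$.

*Packing.* Let $w=\lfloor p/k\rfloor$. Consider matrices made of $k\times k$ blocks, each a $w\times w$ permutation matrix, padded with zeros to size $p\times p$. They have degree $k$, and there are at least $(w/e)^{k^2w}$ of them. At most $2^{k^2w}w^{k^2w/2}$ of them share half or more of their nonzero positions with a given one. Since $w\ge\sqrt p$ and $p$ is large, greedy selection gives at least $\exp(ckp\log p)$ such matrices whose squared Frobenius distances lie in $[kp/2,2kp]$.

Multiply them by $\beta=c_1\sqrt{\log p/N}$. Their spectral norms are at most $k\beta\le b$, so they define members of $\mathcal M$.

For two members $S$ and $\tilde S$, each transition of $(X^t;H^t)$ contributes $\frac12\mathbb E\|(S-\tilde S)X^t\|^2\le C\|S-\tilde S\|_F^2$ to the Kullback–Leibler divergence. The initial laws contribute the same order, because their covariances lie between $I$ and $2I$ and differ by at most $C\|S-\tilde S\|_F$ in Frobenius norm. The total divergence is therefore at most $CN\beta^2kp=Cc_1^2kp\log p$.

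For small $c_1$, Fano's inequality [10] shows that every estimator has squared error at least $\beta^2kp/8$, with probability at least $1/2$, for some member. ∎
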